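# Relay Placement on a Lattice Path with Inertia: The Optimal Rule and the Cost of Ignoring the Heading

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operative walks along a random North/East lattice path of geometric length and places wireless relays as he goes. For independent steps, Sinha et al. proved that the one-step-look-ahead (OSLA) rule is optimal. It places a relay when the displacement from the previous relay crosses a boundary. We ask what changes when the headings form a Markov chain, and what it then costs to decide from the displacement alone. For hop costs with nonnegative, non-decreasing increments, we show that looking around one corner is optimal. More generally, if the path is driven by a chain with $K$ states, then $K$ rounds of look-ahead suffice, and fewer need not. We then take the power cost with path-loss exponent at least 2, pass to the long-path limit, and let the nominal hop length $R$ grow. For any fixed nonzero correlation between steps, we determine the relative loss of three classes of deterministic stationary rules with bounded hops. The best OSLA rule loses asymptotically $C_1R^{-1}$. The best boundary loses $C_2R^{-3/2}$, which a distance threshold attains. The best arbitrary set of displacements loses $C_3R^{-5/3}$, which is approached by parallel slats with spacing of order $R^{1/6}$. All three constants are identified. A distance threshold followed by a short wait for the right heading loses only $O(R^{-2})$.

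## I. Introduction

A person who lays a multihop network along an unexplored corridor or trail must choose each relay site before seeing the rest of the route. Sinha, Chattopadhyay, Naveen, Coupechoux and Kumar [1] model the route as a random lattice path, and charge each hop according to its Euclidean length. Their steps go East or North independently, so the direction in which the operative is walking tells him nothing about the future. Their optimal policy is therefore a set of displacements from the last relay.

Corridors and trails tend to keep their direction. The current heading then predicts how quickly the hop will lengthen, and OSLA loses its justification: a point where it says "place" can be followed, after a turn, by one where it says "continue". In this paper we find the rule that replaces it. We also determine how much is lost by an operative who knows where he is, but does not use which way he is facing.

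### A. Related Work

Sequential relay placement on a line was formulated by Mondal et al. [2]. The lattice model, the optimality of OSLA and the boundary structure of the placement set are due to [1], which also observes numerically that a well-chosen distance threshold is almost optimal. Although [1] describes its path as Markov, its analysis treats independent steps. Chattopadhyay et al. [3] add random shadowing on a line, and use the long-path criterion that we adopt in Section IV. We know of no earlier solution for correlated headings, and of no proved rate for the loss of a distance threshold in the model of [1].

The optimality of OSLA is an instance of the monotone case of optimal stopping [4]. Multidimensional examples are given by Christensen and Irle [5]. Our rounds of look-ahead are Howard's policy iteration [6], in the form that Irle [7] calls forward improvement iteration. What we add is its termination after $K$ rounds, although the state space is infinite. Presman and Sonin [8] obtain finite procedures for a different Markov-modulated problem, with seasonal observations in place of an accumulated displacement. The balance that fixes our slat spacing resembles the one for sawtooth minimizers in Müller's variational problem [9], though we use no result from there.

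### B. Outline and Our Contributions

The model is set out in Section II. Our contributions are as follows.

- We prove that $K$ rounds of look-ahead give the optimal placement set on a path with $K$ modes, and that this number is sharp. For two headings we obtain an explicit test (Section III).
- For long paths and power costs with exponent at least 2, we give a simple rule whose relative loss is $O(R^{-2})$. For independent steps it is a distance threshold, so this proves the observation of [1] in that limit (Section IV).
- In the same regime, with correlated steps, we find the exact leading term of the least loss among OSLA rules, among boundary rules, and among all rules that use only the displacement (Section IV). The last class does better than every boundary by a power of $R$.

The longer proofs are in the Appendices.

## II. System Model

### A. Random Path

The headings $X_0,X_1,\dots\in\{\mathsf E,\mathsf N\}$ form a Markov chain. It turns from East to North with probability $\alpha$ and from North to East with probability $\beta$, where $0<\alpha,\beta<1$. The $k$-th step is $e_{X_k}$, with $e_{\mathsf E}=(1,0)$ and $e_{\mathsf N}=(0,1)$, and $S_k$ is the sum of the first $k$ steps. After each step the path ends, independently, with probability $p\in(0,1)$. Put
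$$q=\frac{\beta}{\alpha+\beta},\qquad \theta=1-\alpha-\beta .$$
Then $q$ is the long-run fraction of East steps, and $\theta$ is the stationary correlation between successive steps. The model of [1] is the case $\theta=0$.

### B. Cost Definition

A relay costs $\lambda>0$. A hop with displacement $z=(m,n)$ costs $d(z)>0$, and the last hop goes to the end of the path. We order displacements coordinatewise and assume:

**(C)** For each unit coordinate vector $e$, the increment $d(z+e)-d(z)$ is nonnegative and non-decreasing in $z$.

This is the property supplied by [1, Lemma 2]. It holds for the *power cost*
$$d(z)=P_m+\gamma|z|^\eta,\qquad P_m,\gamma>0,\quad \eta\ge2,$$
which is a convex increasing function of $m^2+n^2$.

### C. Deployment Policies and Problem Formulation

After each step at which the path has not ended, a policy uses the history to decide whether to place a relay. The objective is to minimize the expected total cost of hops and relays.

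The state is $(z,i)$, where $z$ is the displacement from the last relay and $i$ is the latest heading. By a *rule* we mean a deterministic policy that places a relay on entering a fixed set of states with finite complement.

## III. MDP Formulation and Solution

In this section we allow a more general path in $\mathbb Z_+^D$. It has $K$ observable *modes*. Given the past, the next step $\xi$ (a unit coordinate vector) and the next mode $X'$ have a joint law that depends only on the current mode. We assume (C). The model of Section II has $D=K=2$, and that of [1] can be written with $K=1$.

### A. Reduction to Optimal Stopping

Let $J(z,i)$ be the optimal cost-to-go and let $J_i=J(0,i)$. These are finite, since one may place at every step. The Bellman equation is
$$J(z,i)=\min\Big\{\lambda+d(z)+J_i,\ \ \mathbb E_i\big[p\,d(z+\xi)+(1-p)J(z+\xi,X')\big]\Big\}.$$
Costs are nonnegative, so a stationary policy attaining the minimum is optimal [10]. Define
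$$\Delta_i(z)=\mathbb E_i\,d(z+\xi)-d(z),\qquad c_i=\lambda+J_i-(1-p)\mathbb E_i[\lambda+J_{X'}],$$
$$g(z,i)=c_i-\Delta_i(z),\qquad QU(z,i)=(1-p)\,\mathbb E_i\,U(z+\xi,X').$$
By (C), $g$ is bounded above and non-increasing in $z$.

The saving from not having to place immediately is $V(z,i)=\lambda+d(z)+J_i-J(z,i)$. It is bounded because $J(z,i)\ge d(z)$, and the Bellman equation becomes
$$V=(g+QV)^+. \tag{1}$$
The optimal placement set is $\mathcal P=\{g+QV\le0\}$.

By the *cone at $z$* we mean all states $(y,i)$ with $y\ge z$. A hop cannot leave a cone, and $Q$ is a contraction. Hence (1) has a unique bounded solution on each cone.

### B. Optimal Placement Set

Let $B_0$ be the set of all states and let $U_0=0$. Given $U_\ell$, put
$$B_{\ell+1}=\{g+QU_\ell\le0\},$$
and let $U_{\ell+1}$ be the bounded solution of $U=\mathbf 1_{B_{\ell+1}^c}(g+QU)$. It exists and is unique because $g$ is bounded on $B_{\ell+1}^c$.

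Thus $B_1=\{\Delta_i(z)\ge c_i\}$ is the OSLA set. The set $B_{\ell+1}$ compares placing now with placing at the next visit to $B_\ell$.

**Theorem 1.** *Under (C), on a path with $K$ modes, $\mathcal P=B_K$. For every $K\ge2$ there is such a model with $\mathcal P\ne B_{K-1}$.*

*Proof Outline.* After $\ell$ rounds, the decision is final at every displacement where fewer than $\ell$ modes say "continue". See Appendix A. ∎

**Corollary 1.** *In the model of Section II, $(z,\mathsf E)\in\mathcal P$ if and only if*
$$g(z,\mathsf E)+(1-p)\alpha\sum_{j\ge1}\big[(1-p)(1-\beta)\big]^{j-1}g(z+je_{\mathsf N},\mathsf N)^+\le0. \tag{2}$$
*The test for $(z,\mathsf N)$ is obtained by exchanging $\mathsf E$ with $\mathsf N$ and $\alpha$ with $\beta$.*

*Proof.* If $g(z,\mathsf E)>0$, both statements fail. Otherwise $U_1(y,\mathsf E)=0$ for all $y\ge z$. Since $g$ is non-increasing, for these $y$ we get
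$$U_1(y,\mathsf N)=\sum_{j\ge0}[(1-p)(1-\beta)]^j\,g(y+je_{\mathsf N},\mathsf N)^+.$$
So (2) says that $(z,\mathsf E)\in B_2=\mathcal P$. ∎

The operative therefore adds one scenario to OSLA: an immediate turn, followed by a straight segment.

*Remark.* For the planar power cost, the two constants $c_i$ can be computed by the analogue of [1, Algorithm 1]. Evaluate the costs $(J_{\mathsf E},J_{\mathsf N})$ of any rule by solving two linear equations. Form $c_i$ from them, replace the rule by (2), and repeat. The proof that $B_K$ solves the stopping problem works for arbitrary constants $c_i$, so this is policy iteration over whole hops. The costs do not increase, hence the $c_i$ stay bounded and only finitely many rules occur. The procedure therefore reaches the optimum in finitely many iterations.

## IV. Comparison with Simpler Rules

From now on we use the planar model and the power cost. Define the nominal hop length $R$ by
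$$\lambda+P_m=(\eta-1)\gamma R^\eta .$$
If $f(r)=\lambda+P_m+\gamma r^\eta$, then $f(r)/r$ has its minimum $\rho_0=\gamma\eta R^{\eta-1}$ at $r=R$.

### A. The Long-Path Criterion

Let $\tau$ be the number of steps in a hop under a rule $\pi$, on a path that never ends. The headings at successive relays form a Markov chain. Its stationary law is unique, because every finite sequence of steps is possible from either heading. Below, $\mathbb E$ refers to one hop started from this law. By the Markov renewal-reward theorem, $p$ times the expected total cost converges, as $p\to0$, to
$$\rho(\pi)=\mathbb E f(|S_\tau|)/\mathbb E\tau .$$

Since $V(0,i)=\lambda+d(0)$, equation (1) gives $c_i\le f(1)$ for every $p$. So $\mathcal P$ contains all states with $\min_i\Delta_i(z)\ge f(1)$, and the optimal policies for all $p$ lie in one finite family of rules. It follows that $p$ times the optimal cost over all policies converges to $\rho^*=\min_\pi\rho(\pi)$. The *loss* of a rule is
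$$\mathcal L(\pi)=\rho(\pi)/\rho^*-1 .$$

We compare three classes.

- An *OSLA rule* places when $\Delta_i(z)\ge c_i$, where the two constants may be tuned freely.
- A *position rule* places when $z\in A$, for a set $A\subset\mathbb Z_+^2$ with finite complement.
- A *boundary rule* is a position rule for which $z\in A$ and $y\ge z$ imply $y\in A$. This class contains the distance thresholds and the optimal policies of [1].

### B. Asymptotic Losses

All limits are as $R\to\infty$ with $\alpha,\beta,\eta,\gamma,P_m$ fixed. Put
$$\mu=\sqrt{q^2+(1-q)^2},\qquad b=\frac{\theta}{1-\theta},\qquad v=\frac{q(1-q)(1+\theta)}{(1-\theta)\mu^3},$$
and let $Y$ be a centred Gaussian variable with variance $v$. For $z=(m,n)$ write
$$r=|z|,\qquad t=\frac{qm+(1-q)n}{\mu},\qquad w=\frac{(1-q)m-qn}{\mu}.$$
Thus $t$ and $w$ are orthonormal coordinates along and across the mean direction. Let $\zeta_{\mathsf E}=1-q$ and $\zeta_{\mathsf N}=-q$, so that a step with heading $i$ changes $w$ by $\zeta_i/\mu$. A subscript $k$ on $r,t,w,\zeta$ denotes the value at $(S_k,X_k)$.

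The *waiting rule* places a relay when $r\ge R$ and $\theta w\zeta\ge0$, or when $r\ge2R$. For $\theta>0$ it says: once at distance $R$, keep walking as long as you are heading back towards the mean line.

**Theorem 2.** *For all $\alpha,\beta\in(0,1)$ and $\eta\ge2$, the waiting rule has loss $O(R^{-2})$. In particular, when $\theta=0$ the distance threshold $r\ge R$ has loss $O(R^{-2})$.*

**Theorem 3.** *Let $\alpha,\beta\in(0,1)$, $\theta\ne0$ and $\eta\ge2$.*

1. *The infimum of $\mathcal L$ over OSLA rules is $(C_1+o(1))R^{-1}$, where*
$$C_1=\frac1{2(\eta-1)}\inf_{a_{\mathsf E},a_{\mathsf N}\in\mathbb R}\mathbb E\Big[\big(\min_i(a_i-s_iY)\big)^2\Big]>0,\qquad s_i=\frac{\theta\zeta_i}{\mu^2+(2q-1)\theta\zeta_i}.$$

2. *The infimum over boundary rules is $(C_2+o(1))R^{-3/2}$, where*
$$C_2=\frac{|b|}{\mu}\sqrt{\frac v{2\pi}} .$$
*The distance threshold $r\ge R$ has this asymptotic loss.*

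3. *The infimum over position rules is $(C_3+o(1))R^{-5/3}$, where*
$$C_3=\frac{\Gamma(5/6)}{4\sqrt\pi}\left(\frac{9(\eta-1)\,b^2\mu^2v}{2q^2(1-q)^2}\right)^{1/3}.$$

Any correlation therefore reverses, for large $R$, the ranking found in [1]: the distance threshold beats every OSLA rule.

Both theorems rest on a formula for the loss. Define
$$\Lambda=2R\big(f(r)/\rho_0-t\big)-w^2,\qquad \Pi=\frac{2|b|}{\mu}\,|w|\,\mathbf 1\{\theta w\zeta<0\},\qquad \mathcal E(\pi)=\mathbb E[\Lambda_\tau+\Pi_\tau].$$
Near the typical endpoint of a hop, $\Lambda$ is close to $(\eta-1)(t-R)^2$. It charges for stopping at the wrong distance, while $\Pi$ charges for stopping with the wrong heading.

**Lemma 1.** *Consider rules indexed by $R$. If $\mathcal E=O(R)$ or $\mathcal L=O(1/R)$, then both hold, and*
$$2R^2\mathcal L=\mathcal E+O(1+\sqrt{\mathcal E}).$$

Lemma 1 and Theorem 2 are proved in Appendix B.

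*Proof Outline for Theorem 3.* The two OSLA boundaries are tilted, which spreads $t_\tau$ over a range of order $\sqrt R$. A boundary rule can keep $t_\tau$ close to $R$. Its final heading is then asymptotically independent of $w_\tau$, so $\mathbb E\Pi_\tau$ is of order $\sqrt R$.

A general set can select the heading through its shape. A vertical slat can be hit only by an East step, except at its lowest point. Slats of depth $hR^{1/6}$ near $w=y\sqrt R$, spaced so as to catch the passing paths, cost $R^{1/3}$ times the expression minimized in
$$\omega(y)=\min_{h>0}\left[\frac{(\eta-1)h^2}{12}+\frac{\kappa(y)|y|}{h}\right]=\left(\frac{9(\eta-1)\kappa(y)^2y^2}{16}\right)^{1/3}. \tag{3}$$
Here
$$\kappa(y)=\frac{2|b|(1-q)^2}{\mu^2q}\ \text{ if }\theta y\ge0,\qquad \kappa(y)=\frac{2|b|q^2}{\mu^2(1-q)}\ \text{ if }\theta y<0,$$
and the slats are horizontal in the second case. To show that no set does better, we send many translates of one path into it. Long runs of translates stop at steadily increasing values of $t$, and every interruption of such a run forces some translates to stop with the wrong heading. Appendices C and D give the proofs. ∎

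## V. Conclusion

With Markov headings and costs satisfying (C), the optimal placement rule looks around one corner. For long paths, power costs with $\eta\ge2$ and correlated steps, the least losses of OSLA rules, boundary rules and position rules have exponents $1$, $3/2$ and $5/3$. Waiting for the right heading reduces the loss to $O(R^{-2})$. These asymptotics take $p\to0$ first and keep the turning probabilities fixed. They do not cover straight segments as long as a hop, although the exact rule (2) does.

## Appendix A: Proof of Theorem 1

**Monotonicity.** We show by induction that $0\le U_\ell\le U_{\ell+1}\le V$, and that each $U_\ell$ is non-increasing in $z$. Let $\mathcal MU=\mathbf 1_{B_{\ell+1}^c}(g+QU)$. Then
$$U_\ell=\mathbf 1_{B_\ell^c}(g+QU_\ell)\le(g+QU_\ell)^+=\mathcal MU_\ell .$$
So the iterates of the monotone contraction $\mathcal M$, started at $U_\ell$, increase to $U_{\ell+1}$.

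For $U\ge U_\ell$ we have $\mathcal MU=\mathbf 1_{B_{\ell+1}^c}(g+QU)^+$. If $U$ is non-increasing in $z$, this is a product of two nonnegative non-increasing functions. If $U\le V$, it is at most $V$ by (1). This completes the induction.

Write $B(z)=\{i:(z,i)\in B\}$. It follows that
$$\mathcal P\subset B_{\ell+1}\subset B_\ell,\qquad B_\ell(z)\subset B_\ell(y)\quad\text{for }y\ge z. \tag{4}$$

**Counting modes.** We claim that
$$|B_\ell(z)|>K-\ell\quad\Longrightarrow\quad B_\ell(z)=\mathcal P(z).$$
This is vacuous for $\ell=0$. Assume it for $\ell$, suppose $|B_{\ell+1}(z)|\ge K-\ell$, and take any $y\ge z$.

- If $|B_\ell(y)|\le K-\ell$, the inclusions $B_{\ell+1}(z)\subset B_{\ell+1}(y)\subset B_\ell(y)$ are equalities.
- Otherwise $B_\ell(y)=\mathcal P(y)$, and (4) again gives $B_{\ell+1}(y)=B_\ell(y)$.

Thus $B_{\ell+1}=B_\ell$ on the cone at $z$, so $U_\ell$ solves (1) there. By uniqueness $U_\ell=V$ on that cone, and $B_{\ell+1}(z)=\mathcal P(z)$. This proves the claim.

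Taking $\ell=K$ gives $B_K(z)=\mathcal P(z)$ whenever $B_K(z)$ is nonempty. When it is empty, (4) gives the same conclusion.

**Sharpness.** Take $D=K$ and $d(z)=1+|z|^2$. From mode $i$, let the step be $e_i$, and let the next mode be $i$ or $i-1$ (mod $K$) with equal probabilities. By symmetry,
$$g(z,i)=c-2z_i-1,\qquad c=p(\lambda+J_1).$$
Since $J_1$ is concave in $\lambda$, $c$ is continuous in $\lambda$, and it is unbounded. Choose $\lambda$ so that $c=2a+1$ for an integer $a\ge2$, and let $z=(a-1,a,\dots,a)$.

For $\ell\ge1$, every state $(y,i)$ with $y\ge z$ and $i>\ell$ lies in $B_\ell$. For $\ell=1$ this holds because $g\le0$ there. For the induction step, both successors of a state with $i>\ell+1$ lie in $B_\ell$, so $QU_\ell(y,i)=0$. Hence $(z,K)\in B_{K-1}$.

However, from $(z,K)$ the modes $K,K-1,\dots,1$ occur in succession with positive probability. The values of $g$ along this sequence are $0,\dots,0,2$. By (1), $V(z,K)>0$, so $(z,K)\notin\mathcal P$. ∎

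## Appendix B: Proof of Lemma 1 and Theorem 2

Each step increases $t$ by at least $\min(q,1-q)/\mu$, and changes each of $r,t,w$ by at most 1. We use this throughout. The letter $C$ denotes constants independent of $R$ and of the rule.

### A. The Unstopped Path

For $m\ge1$, let $n(m)$ be the height at which the path enters column $m$. The variables $G_m=n(m+1)-n(m)$ are independent of each other and of $n(1)$. Their common law is
$$\mathbb P(G=0)=1-\alpha,\qquad \mathbb P(G=j)=\alpha\beta(1-\beta)^{j-1}\quad(j\ge1),$$
with mean $(1-q)/q$ and variance $v\mu^3/q^3$. Let $\varphi$ be the density of $Y$.

**Lemma 2.** *For either initial heading and any fixed $M$, the following hold.*

*(i) $\mathbb E\max_{k\le MR}w_k^4=O(R^2)$. If random times $\tau$ satisfy $t_\tau/R\to1$ in probability, then $w_\tau/\sqrt R$ converges in law to $Y$.*

*(ii) Uniformly over lattice points with $|t-R|\le R^{1/3}$ and $|w|\le M\sqrt R$, the probability of arriving at the point by an East step is*
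$$(q/\mu+o(1))\,R^{-1/2}\varphi(w/\sqrt R).$$
*For a North step, replace $q$ by $1-q$. In particular, for fixed $y$ and $1\le W\le R^{1/3}$, the path visits $\{|t-R|\le W,\ |w-y\sqrt R|\le1\}$ with probability $O(W/\sqrt R)$.*

*(iii) For integers $j$, the laws of $n(m)$ and $n(m)+j$ are within $C|j|/\sqrt m$ in total variation.*

*Proof.* (i) Since $\mathbb E[\zeta_{k+1}\mid X_k]=\theta\zeta_k$, the process $w_k+b\zeta_k/\mu$ is a martingale. It has bounded increments and asymptotic variance $v\mu$ per step. Apply Burkholder's inequality and the functional central limit theorem [11], noting that $t_k/k\to\mu$.

(ii) An East arrival at $(m,n)$ is the event $n(m)=n$. We have $m\sim qR/\mu$ and $n-m(1-q)/q=-\mu w/q$. The law of $G$ has span 1, so Gnedenko's local limit theorem [12, Ch. VII] gives the formula. The North case is symmetric. The last set contains $O(W)$ lattice points.

(iii) The law of $G$ is a mixture with a fair law on $\{0,1\}$ as one component. Condition on which of $G_1,\dots,G_{m-1}$ use that component, and let their number be $N$. Then $n(m)$ has an independent $\mathrm{Binomial}(N,1/2)$ summand. A unit shift changes this law by its largest atom, which is $O((N+1)^{-1/2})$. Averaging over the binomial variable $N$ proves the bound. ∎

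### B. Bounds on $\Lambda$

Since $r^2=t^2+w^2$,
$$\Lambda=\Psi(r)-(r-R)^2+(t-R)^2,\qquad\text{where }\Psi(r)=2R(f(r)/\rho_0-r).$$
Taylor's formula gives
$$\Psi(r)=2(\eta-1)(r-R)^2\int_0^1(1-u)(1-u+ur/R)^{\eta-2}\,du\ \ge\ \frac{2(\eta-1)}{\eta}(r-R)^2 .$$
Also $0\le r-t\le\min(|w|,w^2/r)$. As $\eta\ge2$, we obtain
$$\Lambda\ge(t-R)^2\qquad\text{everywhere}, \tag{5}$$
$$\Lambda\le C\big((t-R)^2+(r-t)^2\big)\qquad\text{for }r=O(R), \tag{6}$$
$$\Lambda=(\eta-1)(t-R)^2+O(1+|t-R|)\qquad\text{for }|t-R|,|w|=O(\sqrt R). \tag{7}$$

### C. The Loss Formula

For any rule, $\tau$ is bounded and $\zeta_\tau$ has the same law as $\zeta_0$. Optional stopping of the martingale in Lemma 2 gives $\mathbb Ew_\tau=0$. Since $t_k=\mu k+(2q-1)w_k$, we get $\mathbb Et_\tau=\mu\mathbb E\tau$.

Using $(1+b)\theta=b$, one checks that
$$w_k^2+\frac{2b}{\mu}w_k\zeta_k-\frac{1+2b}{\mu^2}\sum_{j=1}^k\zeta_j^2$$
is also a martingale. Moreover $\sum_{j\le k}\zeta_j^2=q(1-q)k+(1-2q)\mu w_k$. Hence
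$$\mathbb Ew_\tau^2=v\,\mathbb Et_\tau-\frac{2b}{\mu}\mathbb E[w_\tau\zeta_\tau]. \tag{8}$$

Let $\Phi(w)=\max_i 2bw\zeta_i/\mu$, a Lipschitz function. Since $\zeta_{\mathsf E}-\zeta_{\mathsf N}=1$, we have $\Pi=\Phi(w)-2bw\zeta/\mu$. The definition of $\Lambda$ and (8) now give the exact identity
$$\frac{\rho(\pi)}{\rho_0\mu}=1+\frac v{2R}+\frac{\mathcal E-\mathbb E\Phi(w_\tau)}{2R\,\mathbb Et_\tau}. \tag{9}$$

Let $\sigma$ be the first time with $t_\sigma\ge R$, and let $\bar\Phi$ be the mean of $\Phi(w_\sigma)$ from the initial heading $\mathsf E$. By Lemma 2(i), $\bar\Phi=O(\sqrt R)$. From the heading $\mathsf N$ the mean is $\bar\Phi+O(1)$. To see this, restart the path after its first East step, at a time $k_0$ of bounded mean. The value of $w_\sigma$ for the restarted path differs from the original one by $O(k_0)$.

We have $|w_\tau-w_\sigma|\le C(1+|t_\tau-R|)$, and $\mathbb E|t_\tau-R|\le\sqrt{\mathcal E}$ by (5). Therefore
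$$\mathbb E\Phi(w_\tau)=\bar\Phi\,\mathbb Et_\tau/R+O(1+\sqrt{\mathcal E}).$$
Uniformly over rules, (9) becomes
$$\frac{\rho(\pi)}{\rho_0\mu}=1+\frac v{2R}-\frac{\bar\Phi}{2R^2}+\frac{\mathcal E+O(1+\sqrt{\mathcal E})}{2R\,\mathbb Et_\tau},\qquad|\mathbb Et_\tau-R|\le\sqrt{\mathcal E}. \tag{10}$$
The last fraction is at least $-C/R^2$, because its numerator can be negative only when $\mathcal E=O(1)$.

Now consider the waiting rule. From any state, some sequence of steps of bounded length achieves $\theta w\zeta\ge0$. For $\theta>0$, take one step away from the mean line. For $\theta<0$, take a fixed, sufficiently large number of steps away from it and then one step back. For $\theta=0$ no step is needed.

The delay after reaching $r\ge R$ therefore has an exponential tail, uniformly in $R$. By (6) and Lemma 2(i), $\mathbb E\Lambda_\tau=O(1)$. Also $\Pi_\tau=0$ unless $r_\tau\ge2R$, which has exponentially small probability. Hence $\mathcal E=O(1)$ for this rule.

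Together with the lower bound on the last fraction in (10), this shows that
$$\frac{\rho^*}{\rho_0\mu}=1+\frac v{2R}-\frac{\bar\Phi}{2R^2}+O(R^{-2}),$$
and that the waiting rule has the same expansion. This proves Theorem 2.

Subtract this expansion from (10). If $\mathcal E/R\to\infty$ along a subsequence, then $R\mathcal L\to\infty$ along it. If $\mathcal E=O(R)$, replacing $\mathbb Et_\tau$ by $R$ and $\rho^*$ by $\rho_0\mu$ changes $2R^2\mathcal L$ by $O(1+\sqrt{\mathcal E})$. This proves Lemma 1. ∎

## Appendix C: Proof of Theorem 3, Parts 1 and 2

### A. OSLA Rules

The mean step from heading $i$ has $t$-coordinate $\bar t_i=(\mu^2+(2q-1)\theta\zeta_i)/\mu>0$ and $w$-coordinate $s_i\bar t_i$. By convexity and Taylor's formula,
$$0\le\Delta_i(z)-\gamma\eta\,\bar t_i\,r^{\eta-2}(t+s_iw)\le C(r+1)^{\eta-2}. \tag{11}$$
Write $c_i=\rho_0\bar t_i(1+a_i/\sqrt R)$, $t=R+x\sqrt R$ and $w=y\sqrt R$. Uniformly for bounded $x,y$, the placement condition reads
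$$(\eta-1)x\ge a_i-s_iy+o(1).$$

Suppose $\mathcal E=O(R)$, with the $a_i$ allowed to depend on $R$. Then $x_\tau$ is tight by (5), and $y_\tau$ converges in law to $Y$. With probability tending to one, the first $CR$ steps contain no straight run of length $R^{1/4}$. Both headings then occur within $R^{1/4}+1$ steps before $\tau$, without a placement. Over these steps $x$ and $y$ change by $o(1)$. Since the placement condition does hold at $\tau$,
$$(\eta-1)x_\tau-\min_i(a_i-s_iy_\tau)\to0\quad\text{in probability}. \tag{12}$$

Tightness forces $\min_ia_i$ to stay bounded. Along a subsequence the $a_i$ converge, with at most one limit equal to $+\infty$. The expectation in the definition of $C_1$ extends continuously to such limits. So (7), (12) and Fatou's lemma give $\liminf\mathcal E/R\ge2C_1$.

That expectation never vanishes, because $s_i\ne0$. It tends to infinity as $|\min_ia_i|\to\infty$. Hence $C_1>0$.

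Conversely, fix finite $a_i$. Both coordinates of the mean step are positive, so $\Delta_i\ge r^{\eta-1}/C$ and $r_\tau=O(R)$. From (11) and $t\le r\le t+|w|$,
$$\big((t-C|w|)^+\big)^{\eta-1}\le\frac{\Delta_i(z)}{\gamma\eta\bar t_i}\le(t+C|w|+C)^{\eta-1}.$$
Applying this at times $\tau-1$ and $\tau$ gives $|t_\tau-R|\le C(|w_\tau|+\sqrt R)$. By (6) and Lemma 2(i), $\Lambda_\tau/R$ is bounded in $L^2$, while $\mathbb E\Pi_\tau=O(\sqrt R)$. So (12) applies, and
$$\mathcal E/R\to\frac1{\eta-1}\,\mathbb E\Big[\big(\min_i(a_i-s_iY)\big)^2\Big].$$
Lemma 1 completes the proof of Part 1. ∎

### B. Boundary Rules

For the threshold $r\ge R$, (6) and Lemma 2(i) give $\mathbb E\Lambda_\tau=O(1)$ and $\mathbb E\Pi_\tau=O(\sqrt R)$. By Lemma 1 we may therefore restrict attention to boundary rules with $\mathcal E=O(\sqrt R)$. For these, $|t_\tau-R|\le R^{1/3}$ with probability tending to one.

Fix a bounded interval $I$. The region $\{|t-R|\le R^{1/3},\ w/\sqrt R\in I\}$ meets $(q|I|/\mu+o(1))\sqrt R$ rows. In each row, a boundary rule can stop after an East step only at the leftmost point of $A$. Summing Lemma 2(ii) over the rows gives
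$$\mathbb P(X_\tau=\mathsf E,\ w_\tau/\sqrt R\in I)\le\frac{q^2}{\mu^2}\,\mathbb P(Y\in I)+o(1).$$
Summing over columns gives the same bound for $\mathsf N$, with $(1-q)^2$ in place of $q^2$.

By Lemma 2(i), the two left sides add up to $\mathbb P(Y\in I)+o(1)$. So do the two right sides, and both bounds are therefore asymptotic equalities. Thus $X_\tau$ and $w_\tau/\sqrt R$ are asymptotically independent.

By (8), $w_\tau/\sqrt R$ is bounded in $L^2$. The symmetry of $Y$ then yields
$$\frac{\mathbb E\Pi_\tau}{\sqrt R}\to\frac{|b|}{\mu}\,\mathbb E|Y|=2C_2 .$$
We always have $\mathcal E\ge\mathbb E\Pi_\tau$, and for the distance threshold the difference is $O(1)$. Lemma 1 completes the proof of Part 2. ∎

## Appendix D: Proof of Theorem 3, Part 3

Since $\mathbb E|Y|^{2/3}=(2v)^{1/3}\Gamma(5/6)/\sqrt\pi$, formula (3) gives $\mathbb E\omega(Y)=2C_3$. By Lemma 1, it suffices to show that the infimum of $\mathcal E$ over position rules is $(\mathbb E\omega(Y)+o(1))R^{1/3}$.

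We describe the side $\theta w>0$, where North is the wrong heading. The other side follows by exchanging the two coordinates.

### A. Upper Bound

Partition $[-M,M]$ into finitely many intervals $I_l$, with $0$ as an endpoint, and choose numbers $h_l>0$. Add the two remaining half-lines, with $h_l=1$. For an interval on the side $\theta w>0$, let $H_l=\lceil qh_lR^{1/6}/\mu\rceil$ and put into $A$ the vertical slats
$$w/\sqrt R\in I_l,\qquad t\ge R-\tfrac12h_lR^{1/6},\qquad m\equiv u_l\pmod{H_l}.$$
The residues $u_l$ are arbitrary for bounded intervals, and are chosen below for the half-lines. Use horizontal slats on the other side. Finally, add all points with $t\ge R+R^{1/4}$.

Let $\sigma_l$ be the first time with $t\ge R-\frac12h_lR^{1/6}$. We discard two events.

- The value $w/\sqrt R$ changes interval while $|t-R|\le R^{1/4}+1$. By Lemma 2(ii) this has probability $O(R^{-1/4})$. On it, $\Lambda_\tau+\Pi_\tau=O(\sqrt R)$.
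- After some $\sigma_l$, the coordinate $t$ grows by more than $h_lR^{1/6}+R^{1/9}$ before $H_l$ East steps are completed. The mean growth per East step is $\mu/q$. So Bernstein's inequality for the $G_m$ bounds the probability by $C\exp(-R^{1/18}/C)$, while the cost is at most polynomial in $R$.

These events contribute $o(R^{1/3})$ to $\mathcal E$. Outside them, a hop ending in strip $l$ ends on a slat, with $|t_\tau-R|\le(h_l/2+o(1))R^{1/6}$. Its heading is East, unless it ends at the lowest point of a slat at time $\sigma_l$.

*Bounded intervals.* There are $(1+o(1))(1-q)|I_l|\sqrt R/(\mu H_l)$ relevant slats, evenly spaced in $w$. Each has at most $(1+o(1))\mu h_lR^{1/6}/(1-q)$ relevant points, evenly spaced in $t$. Summing Lemma 2(ii) over these points and using (7), the East endings contribute at most
$$\left(\frac{(\eta-1)h_l^2}{12}\,\mathbb P(Y\in I_l)+o(1)\right)R^{1/3}.$$
Summing over the lowest points, the North endings have probability at most
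$$(1+o(1))\,\frac{(1-q)^2}{\mu^2H_l}\,\mathbb P(Y\in I_l).$$
They therefore contribute at most
$$\left(\sup_{y\in I_l}\frac{\kappa(y)|y|}{h_l}\,\mathbb P(Y\in I_l)+o(1)\right)R^{1/3}.$$

*Half-lines.* By (6) and Lemma 2(i), $\Lambda$ contributes at most $CR^{1/3}/M^2+O(1)$. The contribution of $\Pi$ is at most
$$C\sum_i\mathbb E_i\big[|w_{\sigma_l}|;\ |w_{\sigma_l}|\ge M\sqrt R,\ m_{\sigma_l}\equiv u_l\ (\mathrm{mod}\ H_l)\big],$$
where $i$ runs over the two initial headings and $m_{\sigma_l}$ is the column at time $\sigma_l$. The average of this bound over $u_l$ is at most $C\sqrt R/(MH_l)\le CR^{1/3}/M$. Choose a residue that does no worse than the average.

Now refine the partition, optimize the $h_l$, and let $M\to\infty$. This gives $\limsup R^{-1/3}\inf\mathcal E\le\mathbb E\omega(Y)$.

### B. Lower Bound

Take arbitrary position rules $A=A_R$ with $\mathcal E=O(R^{1/3})$. Fix a compact interval $I\subset\{y:\theta y>0\}$, and let $y_0$ be its endpoint nearest to zero. We prove that
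$$\liminf R^{-1/3}\,\mathbb E[\Lambda_\tau+\Pi_\tau;\ w_\tau/\sqrt R\in I]\ \ge\ \omega(y_0)\,\mathbb P(Y\in I). \tag{13}$$
Summing (13) over short disjoint intervals on both sides gives the required lower bound.

**Step 1: Translates.** Put
$$\mathcal W=\{|t-R|\le R^{3/10},\ w/\sqrt R\in I\},\qquad A'=A\cap\mathcal W,$$
$$T=\lceil R^{1/5}\rceil,\qquad \kappa_0=2|b||y_0|/\mu .$$
Let *path $j$* be $(S_k+je_{\mathsf N})_{k\ge0}$. If it visits $A'$, let the *type* of $j$ be its heading at the first visit. Evaluate at that visit
$$F_j=\min\{(\eta-1)(t-R)^2,\sqrt R\}+\kappa_0\sqrt R\,\mathbf 1\{j\text{ has type }\mathsf N\}.$$
If it never visits $A'$, put $F_j=0$.

If $S_\tau\in\mathcal W$, then $\tau$ is the first visit of path 0 to $A'$. If $S_\tau\notin\mathcal W$, path 0 can visit $A'$ later in only two ways. One is that $t_\tau<R-R^{3/10}$, which has probability $O(R^{-4/15})$ by (5). The other is that the path enters $\mathcal W$ through a lateral side, which has probability $O(R^{-1/5})$ by Lemma 2(ii).

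Since $F_0=O(\sqrt R)$, (7) and Lemma 2(i) give, for $j=0$,
$$\mathbb EF_j\le\mathbb E[\Lambda_\tau+\Pi_\tau;\ w_\tau/\sqrt R\in I]+O(R^{3/10}), \tag{14}$$
$$\mathbb P(j\text{ has type }\mathsf N)=O(R^{-1/6}),\qquad \mathbb P(j\text{ has type }\mathsf E)=\mathbb P(Y\in I)+o(1). \tag{15}$$

The column $\lfloor qR/(2\mu)\rfloor$ lies to the West of $\mathcal W$. After a path enters this column, its law depends only on its entry height. By Lemma 2(iii), for $|j|\le T$ this law is within $O(R^{-3/10})$ in total variation of the law for $j=0$. Hence (14) and (15) hold uniformly for $|j|\le T$.

**Step 2: Cuts force wrong headings.** Define
$$m_j=\min\{m\ge1:(m,n(m)+j)\in A'\},$$
with $m_j=\infty$ if there is no such column. If $j$ has type $\mathsf E$, its first visit to $A'$ is at $(m_j,n(m_j)+j)$.

Fix an integer $L\ge1$. Call $j$ an *$L$-cut* if
$$m_j<\min(m_{j-1},\dots,m_{j-L}).$$
Suppose $j$ is an $L$-cut and $1\le l\le\min(L,G_{m_j})$. Path $j-l$ enters column $m_j$ exactly $l$ units below a point of $A'$, and climbs to that point. It cannot have entered $A'$ by an East step up to then, because $m_{j-l}>m_j$. Therefore
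$$j-l\text{ has type }\mathsf N\qquad\text{for }1\le l\le\min(L,G_{m_j}). \tag{16}$$

The event that $j$ is an $L$-cut with $m_j=m$ is determined by $n(1),\dots,n(m)$, so it is independent of $G_m$. Applying (16) to 1-cuts and using (15), we get, for $1\le j\le T$,
$$\mathbb P(j\text{ is a 1-cut})\le\alpha^{-1}\,\mathbb P(j-1\text{ has type }\mathsf N)=O(R^{-1/6}). \tag{17}$$

Scan the $L$-cuts in $[1,T]$ in order of increasing $m_j$, breaking ties by $j$. *Retain* a cut if it is at distance greater than $L$ from all cuts retained before it. Let $N_c$ be the number retained. Every $L$-cut in $[1,T]$ is then within distance $L$ of a retained one.

The index sets in (16) are disjoint for distinct retained cuts. The event that $j$ is retained with $m_j=m$ is again determined by $n(1),\dots,n(m)$. So, with $\bar G_L=\mathbb E\min(G,L)$,
$$\mathbb E\,\#\{j\in[1-L,T]\text{ of type }\mathsf N\}\ \ge\ \bar G_L\,\mathbb EN_c. \tag{18}$$
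In particular, $\mathbb EN_c=O(TR^{-1/6})$.

**Step 3: Between cuts, the stopping points spread out.** Call $j\in[1,T-L]$ *good* if the following three conditions hold:

- $j$ has type $\mathsf E$;
- $j$ is at distance greater than $L$ from every retained cut;
- none of $j+1,\dots,j+L$ is a 1-cut.

By (15), (17) and (18), the expected number of good indices is $T(\mathbb P(Y\in I)+o(1))$. The retained cuts divide the good indices into at most $N_c+1$ groups.

Let $j<j'$ belong to one group, so that $[j,j']$ contains no $L$-cut. We claim that $m_{j'}\ge m_j$. Otherwise, let $j''\le j'$ be the first index above $j$ with $m_{j''}<m_j$. It is a 1-cut, so $j''>j+L$ because $j$ is good. By minimality it is then an $L$-cut, which is a contradiction.

Since $n(\cdot)$ is non-decreasing, the first visits of the paths in one group have $t$-values that differ pairwise by at least $\delta=(1-q)/\mu$. Any $k$ such values satisfy
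$$\sum(t-R)^2\ge\delta^2(k^3-k)/12 .$$
Put
$$\omega_L=\min_{x>0}\left[\frac{(\eta-1)\delta^2x^2}{12}+\frac{\kappa_0\bar G_L}{x}\right].$$
Apply the preceding inequality to the $k$ members of a group for which the truncation in $F_j$ is inactive, and take $x=kR^{-1/6}$ if $k\ge1$. Each remaining member contributes $\sqrt R$, which exceeds $\omega_LR^{1/3}$ for large $R$. So every group $\mathcal G$ satisfies
$$\sum_{j\in\mathcal G}F_j+\kappa_0\bar G_L\sqrt R\ \ge\ |\mathcal G|\,(\omega_LR^{1/3}-C). \tag{19}$$

**Step 4: Averaging.** Good indices have type $\mathsf E$, and each index of type $\mathsf N$ has $F_j\ge\kappa_0\sqrt R$. Sum (19) over the groups, take expectations, and use (18):
$$\sum_{j=1-L}^{T}\mathbb EF_j\ \ge\ T\big(\mathbb P(Y\in I)+o(1)\big)(\omega_LR^{1/3}-C)-\kappa_0\bar G_L\sqrt R .$$
Divide by $TR^{1/3}$ and note that $\sqrt R=o(TR^{1/3})$. By (14), the left side of (13) is at least $\omega_L\,\mathbb P(Y\in I)$.

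Finally let $L\to\infty$. Then $\bar G_L\to(1-q)/q$, so $\kappa_0\bar G_L\delta\to\kappa(y_0)|y_0|$. The substitution $h=\delta x$ shows that $\omega_L\to\omega(y_0)$. This proves (13), and with it Part 3. ∎
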